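\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}

\begin{document}
\title{An elementary proof of the relative utility bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Rokhlin's bounds for the largest difference between the empirical and the true relative utility of a portfolio. For H\"older utilities we cover the simplex once by smaller copies of itself. The worst-case exponential moment $M$ of the supremum then satisfies an inequality $M\le a\sqrt M$, which replaces symmetrization, chaining and the entropy integral. For Lipschitz utilities an independent copy of a maximizer merges symmetrization and contraction into one step. The only tools are the Jensen and Cauchy--Schwarz inequalities and Hoeffding's lemma, whose proof is included. The hypotheses are unchanged, and both constants are improved.
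\end{abstract}
\keywords{Portfolio selection; Relative utility; Empirical process; Self-similarity}
\subjclass[2020]{91G10, 68Q32, 60E15}
\maketitle

\section{Introduction}
We consider an investor who observes $n$ independent, identically distributed return vectors of $d$ assets and then chooses a portfolio for one period. Rokhlin \cite{Rokhlin2020} proposed to evaluate a portfolio by its relative utility: its utility divided by that of the asset which turns out to be the best. His main result \cite[Theorem 2]{Rokhlin2020} estimates the expected supremum of the associated empirical process, with no condition on the law of the returns. The estimate is of order $\sqrt{(\ln d)/n}$ for Lipschitz utilities and of order $\sqrt{(d-1)/(\alpha n)}$ for $\alpha$-H\"older ones.

The original proof first passes to the Rademacher complexity by symmetrization. In the Lipschitz case it continues with the lemmas of Talagrand and Massart. In the H\"older case it introduces a data-dependent pseudometric, estimates its packing numbers and applies Dudley's entropy bound. This last step is the deepest one. The usual elementary substitute, a union bound over one fine net, loses a factor of order $\sqrt{\ln n}$ and so does not give the theorem.

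In this note we show that one \emph{coarse} covering, independent of $n$, is enough. The restriction of a H\"older function to a small simplex is, after rescaling, a H\"older function on the whole simplex with half the constant. Hence the error left by the covering is an instance of the original problem, and it can be absorbed into the quantity being estimated. No sequence of nets, telescoping sum or entropy integral appears, and no concentration inequality for suprema is needed. In the Lipschitz case the simplification is more modest: we compare the empirical process directly with a linear one, without forming the Rademacher process of the utilities.

The closest earlier arguments known to us are the following. Absorption of the error of a coarse net is standard for \emph{linear} processes, as in estimates of operator norms \cite[Section 4.4]{Vershynin2018}. For nonlinear processes the standard tool is chaining; see \cite[Chapters 5, 6]{vanHandel2016}, where it is also presented recursively. Chaining of exponential moments by H\"older's inequality can be found in \cite{Buldygin2000,Ostrovsky2015}, and iterating our inequality would produce an argument of that kind. Our point is that the worst case over a class preserved by rescaling makes iteration unnecessary. Shrunken copies of the simplex were used for universal portfolios in \cite{Blum1999}. In the Lipschitz case we keep the two-point inequality and the term-by-term replacement from the known proofs of the contraction lemma \cite{Ledoux1991,Meir2003,Maurer2016}. Expressing a bias through an independent copy of the selected point is familiar from information-theoretic generalization bounds \cite{Xu2017}. No result of these works is used in the proof.

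Section \ref{sec:2} fixes the notation. Section \ref{sec:3} contains the theorem, its proof and a few remarks.

\section{Problem formulation}\label{sec:2}
Portfolios are points of the simplex
\[ \Delta=\Big\{\nu\in\mathbb R^d:\ \nu\ge 0,\ \sum_{j=1}^d\nu^j=1\Big\}. \]
For a return vector $r\in(0,\infty)^d$ put $r^*=\max_j r^j$. We work in the setting of \cite{Rokhlin2020}.

\begin{assumption}
The utility $u:(0,\infty)\to(0,\infty)$ is a continuous non-decreasing function.
\end{assumption}
\begin{assumption}
The observed returns $r_1,\dots,r_n$ form an i.i.d. sample in $(0,\infty)^d$.
\end{assumption}

The relative utility, its true and empirical means, and the empirical process are
\[ f(\nu,r)=\frac{u(\langle\nu,r\rangle)}{u(r^*)},\quad U(\nu)=\E f(\nu,r_1),\quad
\widehat U_n(\nu)=\frac1n\sum_{k=1}^n f(\nu,r_k),\quad G_n=\widehat U_n-U. \]
If $\nu^*$ maximizes $U$ and $\widehat\nu_n$ maximizes $\widehat U_n$, then
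\[ U(\nu^*)-U(\widehat\nu_n)\le\sup_\Delta G_n-G_n(\nu^*),\qquad
\widehat U_n(\widehat\nu_n)-U(\widehat\nu_n)\le\sup_\Delta G_n. \]
So $\E\sup_\Delta G_n$ bounds the expectations of both left-hand sides.

More generally, for a bounded function $g(\nu,r)$, continuous in $\nu$ and Borel in $r$, write
\[ G^g(\nu)=\frac1n\sum_{k=1}^n\big(g(\nu,r_k)-\E g(\nu,r_k)\big). \]
This process is linear in $g$. Its paths are continuous, so its supremum over $\Delta$ is measurable. We equip $\Delta$ with the metric $\rho(\nu,\mu)=\frac12\|\nu-\mu\|_1\le 1$.

\section{Utility bounds}\label{sec:3}
We will use two classical facts. First, if $\xi_1,\dots,\xi_n$ are independent and take values in $[-1,1]$, then
\begin{equation}\label{eq:H}
\E\exp\Big(\frac\lambda n\sum_{k=1}^n(\xi_k-\E\xi_k)\Big)\le e^{\lambda^2/(2n)},\qquad\lambda>0.
\end{equation}
This is Hoeffding's lemma \cite{Hoeffding1963}. Indeed, $\psi(t)=\ln\E e^{t(\xi_k-\E\xi_k)}$ satisfies $\psi(0)=\psi'(0)=0$, and $\psi''(t)\le1$ because it is the variance of $\xi_k$ under an exponentially tilted law. Hence $\psi(t)\le t^2/2$, and \eqref{eq:H} follows by independence.

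Second, if $Y$ is bounded, $Q\ge1$, $c>0$, and $\E e^{\lambda Y}\le Qe^{c\lambda^2}$ for all $\lambda>0$, then by Jensen's inequality
\begin{equation}\label{eq:J}
\E Y\le\inf_{\lambda>0}\Big(\frac{\ln Q}{\lambda}+c\lambda\Big)=2\sqrt{c\ln Q}.
\end{equation}

The next statement is \cite[Theorem 2]{Rokhlin2020} with smaller constants. There \eqref{eq:lip} has an extra factor $2$, and the proof of \eqref{eq:hol} gives $24\int_0^1\sqrt{\ln(5/z)}\,dz>30$ in place of $6$.

\begin{theorem}\label{th:1}
Let $\alpha\in(0,1]$ and $K>0$. Suppose that
\begin{equation}\label{eq:hyp}
|u(s)-u(t)|\le K|s-t|^\alpha\quad(s,t>0),\qquad A:=\sup_{s>0}\frac{s^\alpha}{u(s)}<\infty.
\end{equation}
Then
\begin{align}
\E\sup_{\nu\in\Delta}G_n(\nu)&\le AK\sqrt{\frac{2\ln d}{n}}, && \alpha=1,\label{eq:lip}\\
\E\sup_{\nu\in\Delta}G_n(\nu)&\le 6AK\sqrt{\frac{d-1}{\alpha n}}, && \alpha\in(0,1).\label{eq:hol}
\end{align}
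\end{theorem}

\begin{proof}
For $d=1$ we have $G_n=0$, so let $d\ge2$. Put
\[ g_0=\frac{f-1}{AK},\qquad y(r)=\frac{2r}{r^*}-(1,\dots,1)\in[-1,1]^d. \]
Then $G_n=AK\,G^{g_0}$. By \eqref{eq:hyp}, $|u(s)-u(t)|/u(r^*)\le AK|(s-t)/r^*|^\alpha$. Taking $s=\langle\nu,r\rangle$ and $t=r^*$, we get $|g_0|\le1$. Taking $t=\langle\mu,r\rangle$ instead, and noting that the coordinates of $\nu-\mu$ sum to zero, we get
\begin{equation}\label{eq:inc}
|g_0(\nu,r)-g_0(\mu,r)|\le\big|\tfrac12\langle\nu-\mu,y(r)\rangle\big|^\alpha\le\rho(\nu,\mu)^\alpha.
\end{equation}

\smallskip
\emph{The case $\alpha=1$.} Fix a finite set $T\subset\Delta$ and a function $h:T\to\mathbb R$. Let $r$ be distributed as $r_1$, let $\varepsilon$ be an independent uniform sign, and put $v(\nu)=\E g_0(\nu,r)$. Let $\tau=\tau(r)$ be the first maximizer of $h+g_0(\cdot,r)-v$ in some fixed ordering of $T$. Let $\tau'$ have the same law as $\tau$ and be independent of $r$. Then $\E h(\tau)=\E h(\tau')$ and $\E v(\tau)=\E v(\tau')=\E g_0(\tau',r)$. Therefore, by \eqref{eq:inc},
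\begin{align}
\E\max_{\nu\in T}\big[h(\nu)+g_0(\nu,r)-v(\nu)\big]
&=\E\Big[\frac{h(\tau)+h(\tau')}{2}+g_0(\tau,r)-g_0(\tau',r)\Big]\nonumber\\
&\le\frac12\,\E\big[h(\tau)+h(\tau')+|\langle\tau-\tau',y(r)\rangle|\big]\nonumber\\
&\le\E\max_{\nu\in T}\big[h(\nu)+\varepsilon\langle\nu,y(r)\rangle\big].\label{eq:swap}
\end{align}
The last step holds since, whatever the sign of $\langle\tau-\tau',y(r)\rangle$, the bracket in the second line is at most $\max_T[h+\langle\cdot,y(r)\rangle]+\max_T[h-\langle\cdot,y(r)\rangle]$.

Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$, independent of the sample. For $k=1,\dots,n$ in turn, replace the summand $g_0(\nu,r_k)-v(\nu)$ of $nG^{g_0}(\nu)$ by $\varepsilon_k\langle\nu,y(r_k)\rangle$. No replacement decreases the expected maximum over $T$: apply \eqref{eq:swap} conditionally on $(r_i,\varepsilon_i)_{i\ne k}$, with $h$ equal to the sum of the other terms. The final process is linear in $\nu$, so it is bounded by its largest value at a vertex of $\Delta$:
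\[ \E\max_T G^{g_0}\le\E Y,\qquad Y=\max_{1\le j\le d}\frac1n\sum_{k=1}^n\varepsilon_k y^j(r_k). \]
Bounding a maximum of exponentials by their sum, we obtain $\E e^{\lambda Y}\le d\,e^{\lambda^2/(2n)}$ from \eqref{eq:H}. Thus $\E Y\le\sqrt{2(\ln d)/n}$ by \eqref{eq:J}. Letting $T$ increase to a dense subset of $\Delta$ proves \eqref{eq:lip}.

\smallskip
\emph{The case $\alpha<1$.} Put $b=\lceil 2^{1/\alpha}\rceil$, so that $2\le b^\alpha\le3$, and put $m=b(d-1)$. For each vector $p$ of $d$ non-negative integers with sum $m-(d-1)$, the homothety
\[ \varphi_p(\nu)=\frac pm+\frac\nu b \]
maps $\Delta$ onto $\{\mu\in\Delta:m\mu\ge p\}$. These sets cover $\Delta$. Indeed, for $\mu\in\Delta$ the integers $\lfloor m\mu^j\rfloor$ have sum greater than $m-d$, and we obtain a suitable $p$ by lowering some of them if necessary. The number $N$ of vectors $p$ satisfies
\begin{equation}\label{eq:N}
N=\binom{m}{d-1}\le(eb)^{d-1},\qquad\ln N\le(1+\ln3)\,\frac{d-1}{\alpha}.
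\end{equation}

Let $\mathcal G$ be the class of all Borel functions $g:\Delta\times(0,\infty)^d\to[-1,1]$ such that $|g(\nu,r)-g(\mu,r)|\le\rho(\nu,\mu)^\alpha$ for all $\nu,\mu,r$. It contains $g_0$ by \eqref{eq:inc}. Fix $\lambda>0$ and put
\[ M=\sup_{g\in\mathcal G}\E\exp\Big(\lambda\sup_\Delta G^g\Big),\qquad 0<M\le e^{2\lambda}. \]
Fix also $\nu_0\in\Delta$. If $g\in\mathcal G$, then the function
\[ g_p(\nu,r)=2\big[g(\varphi_p(\nu),r)-g(\varphi_p(\nu_0),r)\big] \]
again belongs to $\mathcal G$. Indeed, its H\"older constant is at most $2b^{-\alpha}\le1$, and it vanishes at $\nu_0$, so that $|g_p|\le1$. Since the sets $\varphi_p(\Delta)$ cover $\Delta$,
\[ \sup_\Delta G^g=\max_p\Big[G^g(\varphi_p(\nu_0))+\frac12\sup_\Delta G^{g_p}\Big]. \]
Exponentiate, bound the maximum by the sum, and apply the Cauchy--Schwarz inequality and \eqref{eq:H}:
\[ \E e^{\lambda\sup_\Delta G^g}
\le\sum_p\Big(\E e^{2\lambda G^g(\varphi_p(\nu_0))}\Big)^{1/2}\Big(\E e^{\lambda\sup_\Delta G^{g_p}}\Big)^{1/2}
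\le Ne^{\lambda^2/n}\sqrt M. \]
Taking the supremum over $g\in\mathcal G$ gives $M\le Ne^{\lambda^2/n}\sqrt M$, that is,
\begin{equation}\label{eq:M}
M\le N^2e^{2\lambda^2/n}.
\end{equation}
Now \eqref{eq:J} yields $\E\sup_\Delta G^{g_0}\le4\sqrt{(\ln N)/n}$. By \eqref{eq:N} this proves \eqref{eq:hol}, as $4\sqrt{1+\ln3}<6$.
\end{proof}

\begin{remark}
In the H\"older case the proof also gives a tail bound. By \eqref{eq:M} with $\lambda=nt/4$ and Markov's inequality, $\mathsf P(\sup_\Delta G^{g_0}\ge t)\le N^2e^{-nt^2/8}$ for $t>0$. Hence for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[ \sup_\Delta G_n\le AK\left(6\sqrt{\frac{d-1}{\alpha n}}+\sqrt{\frac8n\ln\frac1\delta}\right). \]
A smaller deviation term results from inserting Theorem \ref{th:1} into \cite[Theorem 1]{Rokhlin2020}, which rests on McDiarmid's inequality.
\end{remark}

\begin{remark}
The monotonicity of $u$ was not used. It does open another route to \eqref{eq:hol}: the subgraphs of the functions $f(\nu,\cdot)$ are described by linear inequalities in $\nu$, so the theory of VC-subgraph classes applies \cite[Sections 2.6, 2.14]{vdVaart1996}. That route even removes the dependence on $\alpha$, but it requires both chaining and the covering theorem for VC classes.
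\end{remark}

\section{Conclusion}
We derived both relative utility bounds of \cite{Rokhlin2020} from Hoeffding's lemma. The Lipschitz bound follows from the replacement inequality \eqref{eq:swap}. The H\"older bound follows from one covering of the simplex and one application of the Cauchy--Schwarz inequality. The latter argument covers the whole class $\mathcal G$, so it applies to any bounded objective that is uniformly H\"older in the portfolio weights.

\end{document}
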